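\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\ts{\theta_*}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}

\begin{document}

\begin{frontmatter}

\title{The cubic cost of an unknown logistic propensity score\\ for positive-unlabeled data with rare labels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In positive-unlabeled (PU) learning only some positive examples carry a label. When the probability of labeling, called the propensity score, is known and of order $c$, a sample of size $n$ is worth about $nc$ fully labeled observations. We determine the cost of having to learn the propensity score in the double logistic model when $c$ is small. The data then barely distinguish the class posterior $y$ from $1-y$.

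We assume bounded coefficients, a posterior slope bounded away from zero, and $p$ sub-Gaussian features whose low-dimensional marginals have bounded densities. We prove that the minimax squared error for $y$ is of order $\min\{1,p/(nc)\}+\exp(-Cnc^3)$, with different constants $C$ in the upper and lower bounds. Thus order $c^{-3}+p/c$ observations are necessary and sufficient for a small constant error. The upper bound rests on a bias correction that achieves the parametric rate for a single coordinate when the dimension is proportional to the number of labels. The resulting estimator is not computationally efficient.

We also show that joint empirical risk minimization is suboptimal. For Gaussian features and half of all parameter values, it converges to $1-y$ in a range of sample sizes below $p/c^2$ in which our estimator is consistent.
\end{abstract}

\begin{keyword}
positive-unlabeled learning \sep propensity score \sep label frequency \sep minimax rate \sep bias correction
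\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{PU learning}

Positive-unlabeled (PU) learning is binary classification in which a few positive examples are marked and nothing is known about the class of the others \cite{BD}. A registry of adverse drug reactions, for instance, lists the patients whose reaction was reported. A patient who is absent from it may have had no reaction, or an unreported one. Records of species sightings and of detected fraud have the same structure.

Such data raise two difficulties. First, the \emph{label frequency}, i.e. the fraction of positives that are labeled, is often very small. Second, the chance that a positive example is labeled depends on its features. This chance, the \emph{propensity score}, is usually unknown. The setting in which it may depend on the features is called Selected At Random (SAR) \cite{BRD}, and the case of a constant score is called Selected Completely At Random (SCAR).

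The data determine only the product of the propensity score and the class posterior. A standard way of separating the factors is to let both be logistic \cite{Gong,FMRT,RTM}. Rejchel, Teisseyre and Mielniczuk \cite{RTM} fit this \emph{double logistic model} by minimizing a joint empirical risk, and they single out low label frequency as the case of particular interest. This leads to the two questions studied here. How much data is needed to recover the posterior when labels are both rare and biased in an unknown way? Does the joint risk minimizer make the best use of that data?

\subsection{Related works}

Coudray et al. \cite{Coudray} give upper and lower risk bounds for a known propensity score. In their bounds the sample size is effectively multiplied by the smallest value of the score. For an unknown logistic score, Furma\'nczyk et al. \cite{FMRT} prove identifiability up to an exchange of the two factors, and consistency of local likelihood maximizers. The same model is called zero-inflated logistic regression in biostatistics. Tomo et al. \cite{Tomo} study its exchange symmetry and a sign flip caused by misspecification, whereas the sign flip below occurs in a correctly specified model. The bound of \cite{RTM} concerns the risk of predicting the observed label indicator. We are not aware of an earlier rate for the posterior that tracks the label frequency when the propensity score is unknown.

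Several known facts anticipate our starting point. A logistic model for a rare event degenerates to an exponential tilt \cite{Owen}. In this limit the double logistic model becomes a mixture of two tilts, as in Liu et al. \cite{Liu}, and the components of a mixture can be interchanged. A related sign ambiguity appears in logistic models for nonignorable missingness \cite{Miao}. Hastie and Fithian \cite{HF} warn that identification resting on the logistic shape is fragile for presence-only data.

Our estimator follows the idea of expanding a functional and estimating each term without bias \cite{Robins,KoltLi}. For generalized linear models with dimension proportional to the sample size, Chen et al. \cite{CLM} obtain parametric rates from moment identities, using Gaussian features or linear images of independent coordinates. Such identities are not available under our assumptions. The failure of the joint risk minimizer comes from the bias of a profile score, which is classical in fixed dimension \cite{MT}. We analyze it with the leave-one-out technique, familiar from high-dimensional logistic regression \cite{SC}.

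\subsection{Contribution and proposed method}

Every double logistic model has a \emph{mirror}, in which the two classes are interchanged and the propensity score is modified. When the label frequency is of order $c$, the probabilities of observing a label in the two models differ by a factor $1+O(c)$. Learning therefore has two parts. One must find the pair $\{y,1-y\}$, and one must decide which member is the posterior. The second part is a single bit, but it can cost far more than the first.

Our results are as follows.
\begin{enumerate}
\item For any feature distribution satisfying one moment condition, no method is appreciably better than a coin toss in both a model and its mirror when $nc^3$ is small (Theorem \ref{thm:mirror}).
\item Under Assumptions \ref{as:model} and \ref{as:design}, and for small $c$, we determine the minimax risk in terms of $n$, $p$ and $c$, without logarithmic factors (Theorem \ref{thm:minimax}). The two costs $c^{-3}$ and $p/c$ add. Prior knowledge that separates the parameter set from its mirror removes the cubic cost.
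\item To attain the bound, we write the unknown bit as the sign of one coordinate in a larger model. We estimate that coordinate by U-statistics, whose variance we control through a complex Gaussian perturbation (Lemma \ref{lem:debias}). This lemma is not specific to PU data.
\item For Gaussian features and polynomially related $n$, $p$ and $c$, we find the limiting probability that the joint risk minimizer chooses the mirror (Theorem \ref{thm:erm}). For half of all parameter values it needs order $c^{-3}+p/c^2$ observations.
\end{enumerate}

\section{Positive-unlabeled learning with rare labels}

\subsection{Preliminaries}

Let $X\in\R^{p+1}$ be a feature vector with first coordinate $1$. Let $Y\in\{0,1\}$ be the class and $S\le Y$ the label indicator. We observe $n$ independent copies $(X_i,S_i)$ of $(X,S)$. The posterior $y(x)=P(Y=1|X=x)$ and the propensity score $e(x)=P(S=1|Y=1,X=x)$ satisfy
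\[
s(x):=P(S=1|X=x)=y(x)e(x).
\]
For $a\in\R^{p+1}$, the vector $a^\circ$ of its last $p$ coordinates is called its slope. We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes the $L^2(P_X)$ norm of a function and the operator norm of a linear or multilinear map. Let $\sigma(t)=1/(1+e^{-t})$.

\begin{assumption}\label{as:model}
For some $c\in(0,1]$ and $R\ge2$,
\[
y(x)=\sigma(\beta^Tx),\qquad e(x)=\sigma(\log c+\gamma^Tx),
\]
where the $(p+1)\times2$ matrix $\theta=(\theta_1,\theta_2):=(\gamma,\gamma+\beta)$ belongs to
\[
\Theta=\{\theta:\ |\theta_1|\le R,\ |\theta_2|\le R,\ |\theta_2^\circ-\theta_1^\circ|\ge1/R\}.
\]
\end{assumption}

\begin{assumption}\label{as:design}
For some $\mu\ge1$ we have $\Ex\exp(a^TX^\circ)\le\exp(\mu^2|a|^2/2)$ for all $a\in\R^p$. Moreover, the orthogonal projection of $X^\circ$ onto any subspace of dimension $\min\{p,4\}$ has a density bounded by $\mu$.
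\end{assumption}

Assumption \ref{as:design} allows dependent and asymmetric features. It holds, for example, for centered Gaussian vectors whose covariance eigenvalues are bounded above and below.

Throughout this section, $C$ denotes constants depending only on $R$ and $\mu$. The letter $G$ denotes an envelope of the form $C\exp(C\sum_j|a_j^Tx|)$, with boundedly many vectors $a_j$ of norm at most $C$. Both may change from line to line. By Assumption \ref{as:design}, each moment of $G(X)$ is bounded uniformly in $p$.

With $z=\theta^Tx\in\R^2$, the model reads
\begin{equation}\label{eq:model}
y_\theta(x)=\sigma(z_2-z_1),\qquad s_\theta(x)=\frac{c\,\rho(z)}{1+ce^{z_1}},\qquad \rho(z)=\frac1{e^{-z_1}+e^{-z_2}}.
\end{equation}
In particular,
\begin{equation}\label{eq:env}
c/G\le s_\theta\le cG,\qquad y_\theta\ge1/G,\qquad 1-s_\theta\ge1/G.
\end{equation}
Hence the label frequency $P(S=1|Y=1)$ lies between $c/C$ and $Cc$. The number $c$ fixes only its scale, because the intercept of $\gamma$ is unknown. For small $c$ the usual exchange of $y$ and $e$ is not an issue, since $e$ is the small factor.

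The \emph{mirror} of $\theta$ is $\bar\theta=(\theta_2,\theta_1)\in\Theta$. It replaces $(\beta,\gamma)$ by $(-\beta,\beta+\gamma)$, so $y_{\bar\theta}=1-y_\theta$, and it leaves $\rho$ unchanged. Table \ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$n$, $p$, $c$ & sample size, number of features, scale of the label frequency\\
$\theta$, $\bar\theta$ & the parameter $(\gamma,\gamma+\beta)$ and its mirror\\
$P_\theta$ & law of one observation $(X,S)$\\
$Q_n(\theta)$ & joint empirical risk $-n^{-1}\sum_i[S_i\log s_\theta(X_i)+(1-S_i)\log(1-s_\theta(X_i))]$\\
$\mathcal R_n(\Theta')$ & minimax risk $\inf_{\hat y}\sup_{\theta\in\Theta'}\Ex_\theta\|\hat y-y_\theta\|^2$\\
\hline
\end{tabular}
\end{table}

\subsection{Theoretical analysis of the minimax risk}

The first result needs neither assumption. It covers nonlinear logits as well.

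\begin{theorem}\label{thm:mirror}
Let $X$ have any distribution, and let $u,v$ be real functions of $X$ with $V:=\Ex[e^{3v}(e^u-1)^2]<\infty$. Consider the two PU models
\[
(y,e)=\big(\sigma(u),\ \sigma(\log c+v)\big)\qquad\text{and}\qquad(y,e)=\big(\sigma(-u),\ \sigma(\log c+u+v)\big).
\]
The Kullback--Leibler divergence of the first law of the sample from the second is at most $Vnc^3$. For every learning method, in one of the two models the expected misclassification probability for $Y$ is at least
\[
\tfrac12-\sqrt{Vnc^3/8}.
\]
The same bound holds for one minus the balanced accuracy.
\end{theorem}

The main theorem shows that the exponent $3$ is exact and that this cost does not interact with the dimension.

\begin{theorem}\label{thm:minimax}
Suppose that Assumptions \ref{as:model} and \ref{as:design} hold.

(a) There are $c_0,C>0$, depending only on $R$ and $\mu$, such that for all $n,p\ge1$ and $c\le c_0$,
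\begin{equation}\label{eq:minimax}
\frac1C\Big(\min\Big\{1,\frac p{nc}\Big\}+e^{-Cnc^3}\Big)\le\mathcal R_n(\Theta)\le C\Big(\min\Big\{1,\frac p{nc}\Big\}+e^{-nc^3/C}\Big).
\end{equation}
The lower bound holds even if the law of $X$ is known. The upper bound is attained by Algorithm \ref{alg}, which uses $c$, $R$ and $\mu$ but not the law of $X$.

(b) Let $\Theta'\subset\Theta$. If $\Theta'$ contains some $\theta$ together with $\bar\theta$, then $\mathcal R_n(\Theta')\ge e^{-Cnc^3}/C$. If instead $|\theta'-\bar\theta|\ge\delta'>0$ for all $\theta,\theta'\in\Theta'$, then $\mathcal R_n(\Theta')\le Cp/(nc)$ for $c\le c_0$, where $c_0$ and $C$ also depend on $\delta'$.
\end{theorem}

By part (a), the sample size needed for a sufficiently small risk $\varepsilon$ is of order
\[
\frac{\log(1/\varepsilon)}{c^3}+\frac p{c\,\varepsilon}.
\]

Part (b) shows which prior knowledge removes the first term. It suffices to know that $P(Y=1)$ is below $1/2$ by a fixed margin. It also suffices to know that $\beta^{\circ T}\gamma^\circ\ge0$, which includes SCAR and implies $|\theta_2^\circ|^2-|\theta_1^\circ|^2\ge R^{-2}$. In each case a Lipschitz function of $\theta$ is bounded away from zero and changes sign under the mirror.

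The norm ordering used in \cite{FMRT,RTM}, applied to the slopes, does not suffice. Take $u\sim N(0,1)$ and $v=-u/2$ in Theorem \ref{thm:mirror}. In both models the posterior slope is twice as large as the propensity slope in absolute value, and the class priors and label frequencies agree. Here $V=e^{9/8}-e^{1/8}<2$. For $c=10^{-3}$ and $n=10^7$ we expect over $4000$ labeled examples and have a single feature. Still, every method has error at least $0.45$ in one of the two models, while the Bayes error is about one third.

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
Let $s$ and $\bar s$ be the two label probabilities. Expanding their reciprocals gives
\[
1/s=1+e^{-u}+c^{-1}(e^{-v}+e^{-u-v}),\qquad 1/\bar s=1+e^{u}+c^{-1}(e^{-v}+e^{-u-v}).
\]
Thus $s-\bar s=s\bar s(e^u-e^{-u})$. Both $s$ and $\bar s$ are at most $c\sigma(u)e^v$, and $1-\bar s\ge\sigma(u)$. The $\chi^2$ divergence between the two conditional laws of $S$ is therefore
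\[
\frac{(s-\bar s)^2}{\bar s(1-\bar s)}=\frac{s^2\bar s\,(e^u-e^{-u})^2}{1-\bar s}\le c^3e^{3v}\sigma(u)^2(e^u-e^{-u})^2=c^3e^{3v}(e^u-1)^2 .
\]
Since $\KL\le\chi^2$, the first claim follows.

The pair $(X,Y)$ in the second model has the law of $(X,1-Y)$ in the first. So the two errors of a fixed classifier sum to $1$, and so do its two balanced errors. For a trained classifier the two expected errors sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the laws of the sample. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{Vnc^3/2}$.
\end{proof}

The information about the bit is also fragile. With $w=\log c+v$ we have the exact identity
\[
\sigma(u)\cdot\sigma(w)\sigma(-u-w)=\sigma(-u)\cdot\sigma(u+w)\sigma(-w).
\]
The additional factors $\sigma(-u-w)$ and $\sigma(-w)$ are $1-O(c)$ at each point. So if the propensity score may deviate from the logistic form by such a factor, no sample size suffices.

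For Theorem \ref{thm:minimax} we need the following lemma, proved in \ref{app:geom}. With $z=\theta^Tx$, put
\begin{equation}\label{eq:g}
g_\theta(x)=\big(-e^{-z_1}x,\ -e^{-z_2}x,\ \sinh(z_1-z_2)\big)\in\R^{2p+3}.
\end{equation}

\begin{lemma}\label{lem:geom}
Under Assumptions \ref{as:model} and \ref{as:design}, the following hold for all $\theta,\theta'\in\Theta$.
\begin{enumerate}
\item[(a)] $\KL(P_\theta,P_{\theta'})\le Cc|\theta-\theta'|^2$ and $|\beta-\beta'|/C\le\|y_\theta-y_{\theta'}\|\le C|\beta-\beta'|$. The last inequality also holds for $\theta'\notin\Theta$.
\item[(b)] For each $\delta>0$ there are $\epsilon,c_1>0$, depending only on $\delta,R,\mu$, such that $\Ex(\sqrt{s_\theta}-\sqrt{s_{\theta'}})^2\ge\epsilon c$ whenever $c\le c_1$, $|\theta'-\theta|\ge\delta$ and $|\theta'-\bar\theta|\ge\delta$.
\item[(c)] $\Ex|a^Tg_\theta(X)|\ge|a|/C$ for all $a\in\R^{2p+3}$.
\end{enumerate}
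\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:minimax}]
For any $\theta\in\Theta$, Lemma \ref{lem:geom}(a) gives $\|y_\theta-y_{\bar\theta}\|\ge1/C$. By Theorem \ref{thm:mirror}, the divergence between the two laws of the sample is at most $Cnc^3$. Every test between two laws with divergence $k$ has maximal error at least $e^{-k}/4$ \cite[Theorem 2.2]{Tsybakov}. Hence the risk over $\{\theta,\bar\theta\}$ is at least $e^{-Cnc^3}/C$.

Next take $\gamma=0$ and $\beta=(0,1,0,\ldots,0)^T+t\omega$, where $\omega\in\{-1,1\}^{p+1}$ and $t^2=\min\{1/(4p+4),1/(nc)\}$. These parameters lie in $\Theta$. For neighboring $\omega$, the divergence between the laws of the sample is at most $C$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\omega$ has maximal expected Hamming error at least $(p+1)/C$. Apply this to the $\omega$ whose posterior is closest to $\hat y$. Lemma \ref{lem:geom}(a) then gives a risk of at least $(p+1)t^2/C$.
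\end{proof}

\subsection{Proposed estimator}

We first place a parameter and its mirror in one smooth family. Let
\[
r(z,t)=e^{-z_1}+e^{-z_2}+c\,[1+\cosh(z_1-z_2)]+t\sinh(z_1-z_2),
\]
and for $\eta=(\theta,t)\in\R^{2p+3}$ write $r_\eta(x)=r(\theta^Tx,t)$. By \eqref{eq:model},
\begin{equation}\label{eq:embed}
c/s_\theta=r_{(\theta,\,c)}=r_{(\bar\theta,\,-c)} .
\end{equation}

Suppose that a pilot $\tilde\theta\in\Theta$ is close to $\theta$ or to $\bar\theta$. Put $\tilde\eta=(\tilde\theta,0)$, and let $\eta_*$ be $(\theta,c)$ or $(\bar\theta,-c)$ accordingly. The sign of the last coordinate of $\eta_*$ is the unknown bit. For a step size $\kappa>0$ define the random map
\begin{equation}\label{eq:A}
A(h)=h-\kappa\,g_{\tilde\theta}(X)\Big(\frac Sc\,r_{\tilde\eta+h}(X)-1\Big)=\sum_{d\ge0}A_d[h,\ldots,h],
\end{equation}
where $A_d$ is its $d$-linear Taylor coefficient at $0$. By \eqref{eq:embed}, the vector $h_*=\eta_*-\tilde\eta$ is a fixed point of $\Ex A$. We need its last coordinate to precision $c$. A plug-in bias of the usual order $p/(nc)$ would force $n\gtrsim p/c^2$, so the bias has to be removed.

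We use the classical expansion of a fixed point over rooted trees with ordered children \cite{Wright}. For a sequence $B=(B_0,B_1,\ldots)$ of multilinear maps, define
\[
v_T(B)=B_d[v_{T_1}(B),\ldots,v_{T_d}(B)],
\]
where $T_1,\ldots,T_d$ are the subtrees attached to the root of $T$. A single vertex gives $B_0$. Let $|T|$ be the number of vertices. Given $n$ independent copies of $(A_d)_{d\ge0}$, evaluate this recursion with a different copy at each vertex. Let $\hat v_T$ be the average over all such assignments, and put
\begin{equation}\label{eq:hhat}
\hat h=\sum_{|T|\le K}\hat v_T .
\end{equation}

\begin{lemma}\label{lem:debias}
For all $M\ge1$ and $q\in(0,1)$ there are $\delta_0,C_0>0$ with the following property. Let $A_d:(\R^D)^d\to\R^D$, $d\ge0$, be random multilinear maps with means $B_d$. Suppose that for some $\nu\ge1$ and all unit vectors $a,h_1,\ldots,h_d$,
\[
\|B_1\|\le q,\qquad\|B_d\|\le M^d\ \ (d\ge2),\qquad\Var\big(a^TA_d[h_1,\ldots,h_d]\big)\le\nu M^{2d}\ \ (d\ge0).
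\]
Suppose also that $h_*=\sum_dB_d[h_*,\ldots,h_*]$ and $|h_*|\le\delta_0$. If $n\ge C_0\nu D$ and $K=\lfloor\sqrt{n/\nu}\rfloor$, then for every unit vector $a$,
\[
\Ex\big(a^T(\hat h-h_*)\big)^2\le C_0\,\nu/n .
\]
\end{lemma}

The proof is in \ref{app:debias}. The lemma requires second moments only in fixed directions. This matters here, because on a ball of fixed radius the sample average of \eqref{eq:A} can be exponentially large in $\sqrt p$.

Algorithm \ref{alg} uses two routines. \textsc{Pilot} minimizes the joint empirical risk over a finite net of $\Theta$. \textsc{Refine}$(\tilde\theta)$ returns $\tilde\eta+\hat h$, with $\hat h$ computed from \eqref{eq:A} and \eqref{eq:hhat}. The mesh of the net and the constants $\kappa$, $c\nu$, $\delta$ and $C_1$ depend only on $R$ and $\mu$. They are chosen in the proof below.

\begin{algorithm}[ht]
\caption{Estimation of the posterior from rarely labeled data}\label{alg}
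\begin{algorithmic}[1]
\STATE Set $n_0=\lceil C_1(c^{-3}+p/c)\rceil$ and $J=\lfloor n/(4n_0)\rfloor$. If $J=0$, return $\hat y\equiv1/2$.
\STATE Take $2J$ disjoint blocks of $n_0$ observations.
\FOR{$j=1,\ldots,J$}
\STATE Compute $\tilde\theta$ by \textsc{Pilot} on block $2j-1$.
\STATE Let $\hat t$ be the last coordinate of \textsc{Refine}$(\tilde\theta)$ on block $2j$.
\STATE Let $\theta^{(j)}$ be $\tilde\theta$ if $\hat t\ge0$, and the mirror of $\tilde\theta$ otherwise.
\ENDFOR
\STATE Choose a $\theta^{(j)}$ within $2\delta/3$ of more than half of the $J$ candidates, or $\theta^{(1)}$ if there is none.
\STATE Compute $(\hat\theta,\hat t)=\textsc{Refine}(\theta^{(j)})$ on the unused observations and return $\hat y=y_{\hat\theta}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
In Steps 1 and 2, $n$ is the number of observations given to the routine.

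\emph{Step 1: the routine \textsc{Refine}.} Fix $\tilde\theta\in\Theta$ and write $g=g_{\tilde\theta}$. We check the conditions of Lemma \ref{lem:debias} with $D=2p+3$.

The gradient of $r_\eta(x)$ at $\tilde\eta$ is $g(x)+c\sinh(\tilde z_1-\tilde z_2)(x,-x,0)$, where $\tilde z=\tilde\theta^Tx$. Hence
\[
B_1=I-\kappa(W+W'),\qquad W=\Ex[c^{-1}s_\theta\,gg^T],\qquad\|W'\|\le Cc .
\]
For a unit vector $a$, \eqref{eq:env}, the Cauchy--Schwarz inequality and Lemma \ref{lem:geom}(c) give
\[
C\ge a^TWa\ge\Ex[(a^Tg)^2/G]\ge(\Ex|a^Tg|)^2/\Ex G\ge1/C .
\]
So for a suitable constant $\kappa$ and all small $c$ we have $\|B_1\|\le q$, where $q<1$ is a constant.

All partial derivatives of $r$ at $(\tilde z,0)$ are bounded by $4e^{|\tilde z_1|+|\tilde z_2|}$. For $h=(h',h'',t)$ put $\xi(h)=|h'^TX|+|h''^TX|+|t|$. The $d$th Taylor coefficient of $r_{\tilde\eta+h}(X)$, evaluated at $h_1,\ldots,h_d$, is then bounded by $G\prod_k\xi(h_k)/d!$, with $G$ independent of $d$. For unit vectors, H\"older's inequality and Assumption \ref{as:design} bound the $L^4$ norm of $\prod_k\xi(h_k)$ by $(C\sqrt d)^d\le C^dd!$. Moreover, $\Ex(S/c|X)\le G$ and $\Ex(S^2/c^2|X)\le G/c$. The remaining conditions of Lemma \ref{lem:debias} follow, with a constant $M$ and $\nu=C/c$.

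Put $\delta=\delta_0/2$ and let $c\le\delta$. If $\tilde\theta$ is within $\delta$ of $\theta$ or of $\bar\theta$, then $|h_*|\le\delta_0$. The bounds above allow us to interchange the series and the expectation at $h_*$, after decreasing $\delta_0$ if necessary. For $nc\ge Cp$, the output $\hat\eta$ therefore satisfies
\begin{equation}\label{eq:refine}
\Ex\big(a^T(\hat\eta-\eta_*)\big)^2\le\frac C{nc}\qquad\text{for all unit vectors }a.
\end{equation}

\emph{Step 2: the routine \textsc{Pilot}.} Take $\epsilon$ from Lemma \ref{lem:geom}(b) at accuracy $\delta/3$. Let $\mathcal N\subset\Theta$ be a net of mesh $t$ with at most $(C/t)^{2p+2}$ points. Write $L=-nQ_n$ and $x=\epsilon nc/2$.

Suppose that $\theta'\in\mathcal N$ is farther than $\delta/3$ from both $\theta$ and $\bar\theta$. The Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is then at most $1-\epsilon c/2$. Markov's inequality for $\exp\{(L(\theta')-L(\theta))/2\}$ gives
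\[
P\big(L(\theta')\ge L(\theta)-x\big)\le e^{x/2-\epsilon nc/2}=e^{-\epsilon nc/4}.
\]
Now let $\theta''\in\mathcal N$ be within $t$ of $\theta$. The negative part of a log-likelihood ratio has mean at most $1$, so Lemma \ref{lem:geom}(a) gives
\[
P\big(L(\theta'')<L(\theta)-x\big)\le(Cnct^2+1)/x .
\]
Choose a small constant $t$, and then let $nc\ge Cp$ with $C$ large. By the union bound, the pilot is within $\delta/3$ of $\theta$ or $\bar\theta$ with probability at least $7/8$.

\emph{Step 3: the vote.} We return to the full sample size $n$. If $J=0$, then $nc^3\le C$ or $nc\le Cp$, and the bound is trivial. Let $J\ge1$. Given a successful pilot, \eqref{eq:refine} and Chebyshev's inequality show that $\hat t$ has the wrong sign with probability at most $C/(n_0c^3)$. This is at most $1/8$ for large $C_1$. The candidates $\theta^{(j)}$ are thus independent, and each is within $\delta/3$ of $\theta$ with probability at least $3/4$.

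By Hoeffding's inequality, more than half of them are that close, except with probability $e^{-J/8}$. In that case the point chosen in line 8 is within $\delta$ of $\theta$. At least $n/2$ observations are unused. Summing \eqref{eq:refine} over the coordinates and using Lemma \ref{lem:geom}(a), we get
\[
\Ex\|\hat y-y_\theta\|^2\le\frac{Cp}{nc}+e^{-J/8}.
\]
Since $J\ge\min\{nc^3,nc/p\}/C$, the last term is at most $e^{-nc^3/C}+Cp/(nc)$. This proves (a).

For the upper bound in (b), take $\delta<\delta'$ and a net of $\Theta'$. A successful pilot is then close to $\theta$ itself. Lines 5 and 6 can be replaced by $\theta^{(j)}=\tilde\theta$, and the same argument works with $n_0=\lceil C_1p/c\rceil$.
\end{proof}

\section{Joint risk minimization with rare labels}

\subsection{The probability of choosing the mirror}

We now study a global minimizer $\hat\theta$ of $Q_n$ over $\Theta$. This is the estimator analyzed in \cite{RTM}, with $\Theta$ in place of their $\ell_1$ ball. The results of this section do not concern their iterative algorithm JERM.

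Let $p\ge2$ and $X^\circ\sim N(0,I_p)$. By rotation invariance we may assume that the true parameter $\ts$ vanishes outside its first three rows. We keep these rows fixed as $n$, $p$ and $c$ vary, and we assume that the inequalities defining $\Theta$ are strict at $\ts$. Constants may now depend on these rows.

Put $f=\log\rho$, so that $\nabla f=(y,1-y)^T$. Gradients of functions of $z$ are taken with $x$ fixed, and functions without arguments are evaluated at $z=\ts^TX$, $x=X$. Define
\[
\psi(z,x)=e^{z_1}-e^{z_2}+\nabla f(z)^Th^Tx,
\]
where the $(p+1)\times2$ matrix $h$ minimizes $\Ex[\rho\psi^2]$. This matrix vanishes outside its first three rows, and
\begin{equation}\label{eq:orth}
\Ex[\rho\,\psi\,X\nabla f^T]=0 .
\end{equation}
With $\iota=(1,-1)^T$, set
\[
\tau^2=\Ex[\rho\psi^2],\qquad H=\Ex[\rho\,\nabla f\nabla f^T],\qquad b(\ts)=\iota^TH^{-1}\iota\;\Ex[\rho\,\psi\,y(1-y)].
\]
These quantities do not depend on $n$, $p$ or $c$. Both $\psi/\rho$ and $\nabla f^Ta^TX/\rho$, for a matrix $a\ne0$, are nontrivial linear combinations of the coordinates of $g_{\ts}$. So Lemma \ref{lem:geom}(c) shows that $\tau>0$, that $H$ is positive definite, and that the eigenvalues of $\mathcal I=\Ex[\rho\,\nabla f\nabla f^T\otimes XX^T]$ are bounded away from zero.

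\begin{theorem}\label{thm:erm}
In the setting above, let $n\to\infty$ with $n^\zeta p\le nc\le n^{1-\zeta}$ for a fixed $\zeta>0$. Then $\min\{|\hat\theta-\ts|,|\hat\theta-\bar\theta_*|\}\to0$ in probability. Let $\pi_n$ be the probability that $\hat\theta$ is closer to $\bar\theta_*$ than to $\ts$.
\begin{enumerate}
\item[(a)] If $nc^3\to\infty$ and $nc^2/p\to\infty$, then $\pi_n\to0$.
\item[(b)] If $nc^3\ge1$, $nc^2/p\to0$ and $b(\ts)>0$, then $\pi_n\to1$. Hence $\|y_{\hat\theta}-(1-y)\|\to0$ in probability.
\item[(c)] If $nc^3\to\alpha\in(0,\infty)$ and $pc\to\alpha'\in[0,\infty)$, then
\[
\pi_n\to\Phi\Big(\frac{\alpha'b(\ts)-\alpha\tau^2/2}{\tau\sqrt\alpha}\Big),
\]
where $\Phi$ is the standard normal distribution function.
\item[(d)] We have $b(\bar\theta_*)=-b(\ts)$, and $b(\ts)\ne0$ for Lebesgue almost every value of the first three rows. Thus $b>0$ on half of the admissible values.
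\end{enumerate}
\end{theorem}

For example, let $p\asymp c^{-2}$ and $n\asymp c^{-7/2}$. The number of labels per feature tends to infinity, and Algorithm \ref{alg} is consistent. Yet whenever $b(\ts)>0$, the joint risk minimizer converges to the posterior of the negative class. The reason is that the mirror model gains slightly more from fitting noise. This gain is of order $cp$, whereas the evidence for the true model is of order $nc^3$.

\subsection{Proof of Theorem \ref{thm:erm}}

Part (d) is proved in \ref{app:sign}. For the other parts put $m=nc$.

\emph{Step 1: one observation.} After subtracting $S\log c$, the log-likelihood of one observation is
\[
\ell(z,S)=S\Lambda(c,z)-(1-S)\,c\,N(c,z),
\]
where, by \eqref{eq:model},
\[
\Lambda(c,z)=f(z)-\log(1+ce^{z_1}),\qquad N(c,z)=\int_{e^{z_1}-\rho(z)}^{e^{z_1}}\frac{dt}{1+ct}.
\]
The lower limit of integration is positive. So for $c\in[0,1]$, every fixed derivative of $\Lambda$ or $N$ in $(c,z)$ is bounded by $Ce^{C|z|}$. At $c=0$ we have
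\[
\Lambda=f,\qquad\partial_c\Lambda=-e^{z_1},\qquad N=\rho,\qquad\partial_cN=\rho^2/2-\rho e^{z_1}.
\]
Let $\Delta(z,x,S)=\ell(\overline{z+ch^Tx},S)-\ell(z,S)$, where the bar swaps the two coordinates. Since $f$ and $\rho$ are symmetric, Taylor's formula in $c$ gives
\begin{equation}\label{eq:one}
\ell=Sf-c\rho+O\big(c(S+c)G\big),\qquad\Delta=c\,\psi\,(S-c\rho)+O\big(c^2(S+c)G\big)
\end{equation}
for all $z$ and $x$, with $G=Ce^{C|z|+C|h^Tx|}$. Both relations may be differentiated three times in $z$.

We also need bounds without the envelope. For $s=ye$, every derivative in $z$ of order one to three is bounded by $Cs(2-y-e)\le Cs(1-s)$. The corresponding derivatives of $\log s$ are bounded. With $U=S+\min\{1,ce^{z_1}\}$, it follows that
\begin{equation}\label{eq:global}
|\ell|\le CU(1+|z|),\qquad|\nabla^k\ell|\le CU\quad(k=1,2,3).
\end{equation}

Define
\[
L_0(\theta)=\sum_i\ell(\theta^TX_i,S_i),\qquad L_1(\theta)=L_0(\overline{\theta+ch}),\qquad F=L_1-L_0 .
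\]
Then $\hat\theta$ maximizes $L_0$ over $\Theta$, and $F$ is the sum of the terms $\Delta$. Since $\Ex(S|X)=c\rho+O(c^2G)$, relation \eqref{eq:one} gives, at $\ts$,
\begin{align}
\Ex(\nabla\Delta|X)&=-c^2\rho\,\psi\nabla f+O(c^3G),\label{eq:d1}\\
\Ex(\nabla^2\Delta|X)&=-c^2\big(\nabla\psi\nabla\rho^T+\nabla\rho\nabla\psi^T+\psi\nabla^2\rho\big)+O(c^3G).\label{eq:d2}
\end{align}
The score $\nabla L_0(\ts)$ has mean zero. By \eqref{eq:orth} and \eqref{eq:d1}, $|\Ex\nabla F(\ts)|\le Cmc^2$. Computing variances, we obtain
\begin{equation}\label{eq:scores}
|\nabla L_0(\ts)|=O_P(\sqrt{mp}),\qquad|\nabla F(\ts)|=O_P(c\sqrt{mp}+mc^2).
\end{equation}

\emph{Step 2: uniform convergence.} We claim that
\begin{equation}\label{eq:ulln}
\sup_{\Theta}|L_0-\Ex L_0|+\sup_\Theta\|\nabla^2L_0-\Ex\nabla^2L_0\|=o_P(m).
\end{equation}
Fix $\theta\in\Theta$ and a unit direction. Let $\xi$ be one summand of $L_0(\theta)$ or of its second derivative in that direction. We have $U\le2$ and $\Ex(U|X)\le cG$. So \eqref{eq:global} and the Cauchy--Schwarz inequality give $\Ex|\xi|^k\le c\,C^kk!$ for all $k\ge2$. By Bernstein's inequality, the sum deviates from its mean by more than $\epsilon m$ with probability at most $2e^{-\epsilon^2m/C}$, for $\epsilon\le1$.

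Take a net of $\Theta$ of mesh $n^{-3}$ and a net of directions of mesh $1/4$. There are $e^{O(p\log n)}$ pairs, and $p\log n=o(m)$. With probability tending to one, $\max_i|X_i|^2\le n$. On this event \eqref{eq:global} shows that the functions in \eqref{eq:ulln} are $Cn^{5/2}$-Lipschitz. This proves the claim.

The difference $\Ex L_0(\ts)-\Ex L_0(\theta)$ equals $n\KL(P_{\ts},P_\theta)$, and the divergence dominates the squared Hellinger distance. By Lemma \ref{lem:geom}(b) and \eqref{eq:ulln}, every maximizer of $L_0$ over $\Theta$ is within $o_P(1)$ of $\ts$ or $\bar\theta_*$. This is the first assertion of the theorem.

\emph{Step 3: the two local maximizers.} By \eqref{eq:one} and \eqref{eq:ulln}, for $j=0,1$ and uniformly in $\theta$ near $\ts$,
\[
\|m^{-1}\nabla^2L_j(\theta)+\mathcal I\|\le C(c+|\theta-\ts|)+o_P(1).
\]
So, with probability tending to one, both $L_j$ are strongly concave with modulus $m/C$ on a ball of fixed radius around $\ts$. Let $\ts+v_j$ maximize $L_j$ on this ball. By \eqref{eq:scores}, $|v_j|=O_P(\sqrt{p/m}+c^2)$. The maximizer is thus interior, and the first-order condition yields
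\begin{equation}\label{eq:lin}
v_j=v+o_P(\sqrt{p/m})+O_P(c^2),\qquad v:=m^{-1}\mathcal I^{-1}\nabla L_0(\ts).
\end{equation}
Put $\Gamma_n=L_1(\ts+v_1)-L_0(\ts+v_0)$. By Step 2, outside an event of vanishing probability, $\hat\theta$ is near $\bar\theta_*$ if $\Gamma_n>0$ and near $\ts$ if $\Gamma_n<0$. The definition of the maximizers gives
\begin{equation}\label{eq:sandwich}
F(\ts+v_0)\le\Gamma_n\le F(\ts+v_1).
\end{equation}

Next we show that
\begin{equation}\label{eq:deloc}
\max_i|v_j^TX_i|=o_P(1).
\end{equation}
Define $v_j^{(i)}$ like $v_j$, but without the $i$th observation. By \eqref{eq:global}, the omitted term is $C|X_i|$-Lipschitz. Strong concavity then gives
\[
\frac mC|v_j-v_j^{(i)}|^2\le L_j(\ts+v_j)-L_j(\ts+v_j^{(i)})\le C|X_i|\,|v_j-v_j^{(i)}|,
\]
so $|v_j-v_j^{(i)}|\le C|X_i|/m$. Since $v_j^{(i)}$ is independent of $X_i$, with probability tending to one $|v_j^{(i)T}X_i|\le C\sqrt{\log n}\,|v_j^{(i)}|$ for all $i$. Also $\max_i|X_i|^2=O_P(p+\log n)$. The left side of \eqref{eq:deloc} is therefore
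\[
O_P\Big(\sqrt{\log n}\,\big(|v_j|+(p+\log n)/m\big)\Big),
\]
which tends to zero because $p/m\le n^{-\zeta}$ and $c\le n^{-\zeta}$.

\emph{Step 4: a quadratic approximation.} For independent centered symmetric $d\times d$ matrices $Z_i$, with $d\ge2$, one has \cite{Tropp}
\[
\Ex\Big\|\sum_iZ_i\Big\|\le C\sqrt{\log d}\;\Big\|\sum_i\Ex Z_i^2\Big\|^{1/2}+C\log d\;\big(\Ex\max_i\|Z_i\|^2\big)^{1/2}.
\]
Apply this to the centered matrices $\omega_iX_iX_i^T$, where $\omega_i=\omega(X_i,S_i)$ and $|\omega|\le(S+c)G$. The first term is $O(\sqrt{mp\log n})$. The second is $O(m^{1/k}p\log n)$ for every fixed $k$, as one sees by bounding the maximum through $k$th moments. Both are $o(m)$, and the mean of $\sum_i\omega_iX_iX_i^T$ has norm $O(m)$.

By \eqref{eq:one}, it follows that $\|\nabla^2F(\ts)-\Ex\nabla^2F(\ts)\|=o_P(cm)$ and $\|\Ex\nabla^2F(\ts)\|=O(cm)$. With \eqref{eq:deloc}, it also follows that the third-order Taylor remainder of $F(\ts+v_j)$ is at most
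\[
c\,\max_i|v_j^TX_i|\sum_i(S_i+c)G(X_i)|v_j^TX_i|^2=o_P(cm|v_j|^2).
\]
Let $a_n=c\sqrt m+mc^2+cp$, and note that $c^2\sqrt{mp}\le\sqrt c\,a_n$. By \eqref{eq:scores} and \eqref{eq:lin}, replacing $v_j$ by $v$ in the linear and quadratic terms costs $o_P(a_n)$. Both sides of \eqref{eq:sandwich} therefore have the same expansion, and
\begin{equation}\label{eq:quad}
\Gamma_n=F(\ts)+\langle\nabla F(\ts),v\rangle+\tfrac12\big(\Ex\nabla^2F(\ts)\big)[v,v]+o_P(a_n).
\end{equation}

\emph{Step 5: the three terms.} Let $s'$ be the label probability at $\overline{\ts+ch}$. Then $s'-s=c^2\rho\psi+O(c^3G)$. The quantity $-\Ex(\Delta|X)$ is the divergence between the Bernoulli laws with means $s$ and $s'$. It equals $(s'-s)^2/(2\tilde s(1-\tilde s))$ for some $\tilde s$ between them. Dominated convergence gives $\Ex\Delta=-c^3(\tau^2/2+o(1))$. Moreover, $\Delta=cS\psi+O(c^2G)$, so $\Var\,\Delta=c^3(\tau^2+o(1))$ and $\Ex|\Delta|^3=O(c^4)$. By Lyapunov's theorem,
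\[
F(\ts)=\tau c\sqrt m\,N_n-\tfrac12\tau^2mc^2+o_P(a_n),\qquad N_n\to N(0,1)\text{ in distribution}.
\]

The matrices $\mathcal I$ and $\Ex\nabla^2F(\ts)$ are block diagonal, with one block for the first three rows of $\theta$ and one for each other row. The first three rows of $v$ are $O_P(m^{-1/2})$, and those of $\nabla F(\ts)$ are $O_P(c\sqrt m+mc^2)$. They contribute $o_P(a_n)$ to the last two terms of \eqref{eq:quad}.

For any other row $k$, the rows of $v$ and of $\nabla F(\ts)$ are
\[
m^{-1}H^{-1}\sum_iX_{ik}\nabla\ell_i\qquad\text{and}\qquad\sum_iX_{ik}\nabla\Delta_i .
\]
Condition on the labels and on the first three coordinates of all $X_i$. These pairs are then centered Gaussian vectors, independent and identically distributed over $k$. We have $\nabla\ell=S\nabla f+O(cG)$ and $\nabla\Delta=cS\nabla\psi+O(c^2G)$. So Chebyshev's inequality gives, in probability,
\[
\frac1m\sum_i\nabla\ell_i\nabla\ell_i^T\to H,\qquad\frac1{cm}\sum_i\nabla\Delta_i^TH^{-1}\nabla\ell_i\to b_1:=\Ex[\nabla\psi^TH^{-1}\nabla\rho].
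\]
Sum over the $p-2$ rows and use \eqref{eq:d2}. Up to errors $o_P(cp)+O_P(c\sqrt p)=o_P(a_n)$, the linear term of \eqref{eq:quad} equals $cp\,b_1$, and the quadratic term equals
\[
-cp\,b_1-\tfrac12cp\;\Ex[\psi\,\tr(H^{-1}\nabla^2\rho)].
\]
Direct differentiation gives $\nabla^2\rho=\rho\,[\mathrm{diag}(y,1-y)-2y(1-y)\iota\iota^T]$. The diagonal part contributes nothing, by \eqref{eq:orth}. The two terms therefore add up to $cp\,b(\ts)$, and
\[
\Gamma_n=\tau\sqrt{nc^3}\,N_n-\tfrac12\tau^2nc^3+b(\ts)\,cp+o_P\big(\sqrt{nc^3}+nc^3+cp\big).
\]
The second term dominates in case (a) and the third in case (b). In case (c), $\Gamma_n$ converges in distribution to $N(\alpha'b(\ts)-\alpha\tau^2/2,\ \alpha\tau^2)$. \qed

\section{Conclusions}

In the double logistic model with rare labels, identifiability of the posterior rests on a correction of relative size $c$. Under our assumptions, finding the pair $\{y,1-y\}$ takes order $p/c$ observations, and deciding which member is the posterior takes order $c^{-3}$ more. In high dimension the joint risk minimizer can make this decision systematically wrongly, at sample sizes that are large enough to make it correctly.

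For practice, this suggests fixing the orientation from outside knowledge, such as which class is the smaller one. A comparison of the two values of the empirical risk is an unreliable guide.

Some questions remain open. Our estimator uses an exhaustive search and U-statistics of high order, and its constants come from a compactness argument. We do not know whether its rate can be attained in polynomial time with an exponent independent of $R$ and $\mu$. We have not determined the best constant in the exponential term of \eqref{eq:minimax}. Sparse coefficients and discrete features also lie outside our analysis.

\appendix

\section{Proof of Lemma \ref{lem:geom}}\label{app:geom}

We first show that the following quantities are bounded below by positive constants that do not depend on $p$ or on the law of $X$:
\begin{enumerate}
\item[(i)] $\Ex|a^TX|$, for $|a|=1$;
\item[(ii)] $\Ex|a^Tg_\theta(X)|$, for $|a|=1$ and $\theta\in\Theta$;
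\item[(iii)] $\Ex\big(\sqrt{\rho(\theta^TX)}-\sqrt{\rho(\theta'^TX)}\big)^2$, for $\theta,\theta'\in\Theta$ with $|\theta'-\theta|\ge\delta$ and $|\theta'-\bar\theta|\ge\delta$.
\end{enumerate}
Each integrand involves at most four slope vectors. Projecting onto a subspace of dimension $\min\{p,4\}$ that contains them, we may assume $p\le4$. The parameters then range over compact sets. The laws satisfying Assumption \ref{as:design} form a weakly compact set, because they are tight and both conditions survive weak limits. The integrands are continuous and grow at most exponentially, so the expectations are jointly continuous in the law and the parameters. It remains to show that none of them is zero.

Since the law has a density, a zero expectation forces an analytic function to vanish identically. In (i) this is impossible. In the other cases we use the fact that exponentials with distinct slopes are linearly independent over the polynomials.

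In (ii), the hyperbolic sine has the exponent slopes $\pm\beta^\circ$, which differ by $2\beta^\circ$. The slopes $-\theta_1^\circ$ and $-\theta_2^\circ$ differ by $\beta^\circ\ne0$. So one of $\pm\beta^\circ$ occurs only in the hyperbolic sine, whose coefficient must vanish. The other coefficients then vanish too, contradicting $|a|=1$. In (iii), the identity
\[
e^{-\theta_1^Tx}+e^{-\theta_2^Tx}\equiv e^{-\theta_1'^Tx}+e^{-\theta_2'^Tx}
\]
forces $\theta'\in\{\theta,\bar\theta\}$, which is excluded.

Part (c) is (ii). Part (b) follows from (iii) and the triangle inequality, because $|\sqrt{s_\theta/c}-\sqrt{\rho(\theta^Tx)}|\le cG$ by \eqref{eq:model}.

For part (a), the mean value theorem gives $|s_\theta-s_{\theta'}|\le cG|(\theta-\theta')^Tx|$. Together with \eqref{eq:env} and $\KL\le\chi^2$, this proves the bound on the divergence. The mean value theorem also gives
\[
|(\beta-\beta')^Tx|/G\le|y_\theta-y_{\theta'}|\le|(\beta-\beta')^Tx|/4 ,
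\]
where the second inequality holds for every $\beta'$. The bounds on $\|y_\theta-y_{\theta'}\|$ follow from (i), the Cauchy--Schwarz inequality and Assumption \ref{as:design}. \qed

\section{Proof of Lemma \ref{lem:debias}}\label{app:debias}

Here constants depend only on $M$ and $q$.

\emph{Step 1: a majorant.} Put $w_1=(1+q)/2$ and $w_d=(8M)^d$ for $d\ge2$. Choose $\varepsilon>0$ such that $\sum_{d\ge2}d\,w_d\varepsilon^{d-1}\le(1-w_1)/4$. Put $w_0=(1-w_1)\varepsilon/4$ and $\omega=(1+w_1)/2<1$. Then $\sum_{d\ge0}w_d\varepsilon^d\le\omega\varepsilon$.

For a tree $T$ let $w(T)=\prod_uw_{d(u)}$, where $d(u)$ is the number of children of the vertex $u$. Let $t_k$ be the sum of $\omega^{-|T|}w(T)$ over trees of height less than $k$. Then $t_0=0$ and $t_{k+1}=\omega^{-1}\sum_dw_dt_k^d$. By induction $t_k\le\varepsilon$, so
\begin{equation}\label{eq:major}
\sum_T\omega^{-|T|}w(T)\le\varepsilon .
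\end{equation}

\emph{Step 2: the bias.} Take $\delta_0\le\min\{w_0/6,\,1/(2M^2)\}$. The fixed point equation gives $|B_0|\le3\delta_0\le w_0/2$. Hence $|v_T(B)|\le w(T)$, and $\sum_Tv_T(B)$ converges absolutely to a fixed point of norm at most $\varepsilon$. On the ball of radius $\varepsilon$, the map $h\mapsto\sum_dB_d[h,\ldots,h]$ has Lipschitz constant at most $\sum_{d\ge1}d\,w_d\varepsilon^{d-1}<1$. So this fixed point is $h_*$. Since $\Ex\hat v_T=v_T(B)$, \eqref{eq:major} gives
\[
|\Ex\hat h-h_*|\le\varepsilon\omega^K\le C\sqrt{\nu/n}.
\]

\emph{Step 3: comparison with a complex Gaussian perturbation.} Only $A_0,\ldots,A_{K-1}$ enter $\hat h$. We may therefore regard $A$ as a finite-dimensional random vector with mean $B$ and covariance $\Sigma$. Let $\phi(B)=\sum_{|T|\le K}a^Tv_T(B)$, and write
\[
\phi(B+E)-\phi(B)=\sum_{j=1}^K\phi_j[E,\ldots,E]
\]
with symmetric multilinear forms $\phi_j$. Write the $i$th copy of $A$ as $B+E_i$. Expanding each $\hat v_T$ by multilinearity gives the Hoeffding decomposition \cite{Hoeffding}
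\[
a^T\hat h-\phi(B)=\sum_{j=1}^K\binom nj^{-1}\sum_{i_1<\cdots<i_j}\phi_j[E_{i_1},\ldots,E_{i_j}].
\]
The summands are uncorrelated. Each has second moment $V_j$, the squared Frobenius norm of the tensor $\phi_j[\Sigma^{1/2}\,\cdot,\ldots,\Sigma^{1/2}\,\cdot]$. Since $K\le n/2$,
\[
\Var(a^T\hat h)=\sum_j\binom nj^{-1}V_j\le\sum_j(2/n)^jj!\,V_j .
\]

Let $Z'$ and $Z''$ be independent $N(0,\Sigma)$ vectors, and put $Z=(Z'+\mathrm iZ'')/\sqrt n$. Monomials in independent standard complex Gaussian variables are orthogonal, and a monomial with exponents $k_1,k_2,\ldots$ has squared norm $\prod_lk_l!$ \cite{Bargmann}. Hence the variables $\phi_j[Z,\ldots,Z]$ are centered and orthogonal, with second absolute moments $(2/n)^jj!\,V_j$. We conclude that
\begin{equation}\label{eq:compare}
\Var(a^T\hat h)\le\Ex\big|\phi(B+Z)-\Ex\phi(B+Z)\big|^2 .
\end{equation}

\emph{Step 4: norms of the perturbed maps.} Take a net of the unit sphere of $\R^D$ of mesh $1/(2d+2)$, with at most $(4d+5)^D$ points. The norm of $Z'_d$ is at most twice the maximum of $|h_0^TZ'_d[h_1,\ldots,h_d]|$ over vectors of this net. This is a maximum of at most $(4d+5)^{(d+1)D}$ centered Gaussian variables with variances at most $\nu M^{2d}$. Its $L^{2K}$ norm is therefore at most $C(d+1)M^d\sqrt{\nu(D+K)}$.

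From now on, norms are taken over complex unit vectors. This leaves the norm of a real map unchanged for $d\le1$, and increases it by a factor of at most $2^d$ otherwise. Thus the $L^{2K}$ norm of $\|Z_d\|$ is at most $C(4M)^d\sqrt{\nu(D+K)/n}$. For large $C_0$ the square root is as small as we wish, and so
\begin{equation}\label{eq:norms}
\big(\Ex\|B_d+Z_d\|^{2K}\big)^{1/(2K)}\le w_d\qquad\text{for all }d<K .
\end{equation}

\emph{Step 5: the variance.} Let $E_1$ be independent of $Z$. The Gaussian Poincar\'e inequality bounds the right side of \eqref{eq:compare} by
\[
\frac2n\,\Ex\big|\phi'(B+Z)[E_1]\big|^2,
\]
where $\phi'$ is the derivative of $\phi$. The derivative of $a^Tv_T$ is a sum over the vertices $u$ of $T$. With $d=d(u)$, the term for $u$ has the form $h_0^T(E_1)_d[h_1,\ldots,h_d]$. Here the complex vectors $h_k$ depend only on $Z$, and
\[
\prod_{k=0}^d|h_k|\le\prod_{u'\ne u}\|B_{d(u')}+Z_{d(u')}\| .
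\]
Split each $h_k$ into its real and imaginary parts. Given $Z$, the $L^2$ norm of the term is then at most
\[
2^{(d+1)/2}\sqrt\nu\,M^d\prod_k|h_k|\le C\sqrt\nu\,w_d\prod_k|h_k| .
\]
By H\"older's inequality and \eqref{eq:norms}, its unconditional $L^2$ norm is at most $C\sqrt\nu\,w(T)$. Summing over vertices and trees and using \eqref{eq:major}, we get
\[
\Var(a^T\hat h)\le\frac{C\nu}n\Big(\sum_T|T|\,w(T)\Big)^2\le\frac{C\nu}n .
\]
Together with Step 2, this proves the lemma. \qed

\section{Proof of Theorem \ref{thm:erm}(d)}\label{app:sign}

We may take $p=2$. Consider the inner product $\Ex[\rho\,\cdot\,\cdot]$ and the space $\mathcal T$ of functions $y\,a^TX+(1-y)\,a'^TX$. The function $\psi$ is the residual of $e^{z_1}-e^{z_2}$ after projection onto $\mathcal T$. The mirror preserves $\rho$, $\mathcal T$, $y(1-y)$ and $\iota^TH^{-1}\iota$, and it changes the sign of $e^{z_1}-e^{z_2}$. Hence $b(\bar\theta_*)=-b(\ts)$.

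The function $b$ is defined and continuous wherever $\beta^\circ\ne0$, regardless of $R$. If $\theta_1^\circ$ and $\theta_2^\circ$ are linearly independent, then $z$ is a nondegenerate Gaussian vector, and affine functions of $X^\circ$ are affine functions of $z$. In this case $b$ is a rational function, with nonvanishing denominator, of expectations of fixed functions of $z$ of at most exponential growth. It is therefore real analytic in the mean and covariance of $z$, which range over a connected set. By continuity, it suffices to find one parameter with $b\ne0$, possibly with dependent slopes.

Let $Z$ be the first nonconstant feature, and take $\beta^TX=u=\epsilon Z$ and $\gamma^TX=-3u/4$. The elements of $\mathcal T$ that involve the second feature as a factor are orthogonal to all functions of $Z$ and may be dropped. Divide all functions by $1-y$ and use the weight $\rho(1-y)^2$. Then $\mathcal T$ becomes the span of $1,u,e^u,ue^u$, which is the kernel of $\mathcal L=\partial_u^2(\partial_u-1)^2$. The number $\Ex[\rho\psi y(1-y)]$ becomes the inner product of the residuals of
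\[
F_1(u)=e^{-3u/4}-e^{5u/4}\qquad\text{and}\qquad F_2(u)=\sigma(u).
\]
Direct calculation gives $\mathcal LF_1(0)=13/8$ and $\mathcal LF_2(0)=1/4$.

The kernel of $\mathcal L$ has a basis of the form $u^k+O(u^4)$, $k=0,\ldots,3$. After subtracting an element of the kernel, $F_j$ equals $\mathcal LF_j(0)u^4/24+O(u^5)$. Let $\epsilon\to0$. The basis, with its $k$th element divided by $\epsilon^k$, converges to $1,Z,Z^2,Z^3$, and the weight converges to $1/8$. All rescaled functions are dominated by $Ce^{C|Z|}$. The residual of $Z^4$ with respect to cubic polynomials is the fourth Hermite polynomial, whose second moment is $24$. Therefore
\[
\epsilon^{-8}\,\Ex[\rho\,\psi\,y(1-y)]\ \longrightarrow\ \frac18\cdot24\cdot\frac{13/8}{24}\cdot\frac{1/4}{24}>0 .
\]
So $b>0$ for small $\epsilon$, and the zero set of $b$ has measure zero. The mirror preserves both Lebesgue measure and the admissible set. Hence the sets $\{b>0\}$ and $\{b<0\}$ have equal measure within it. \qed

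\end{document}
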